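# Dynamic Pricing with Demand Learning When Outlier Customers Buy More

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wang (2022) showed that the optimal regret of inventory-constrained pricing over $T$ periods, $\varepsilon T$ of which have outlier demand, is $\widetilde\Theta(\sqrt T+\varepsilon T)$. Their lower bound uses outliers who never buy, whereas their motivating example is a holiday rush. We determine how far their bound can be improved for *surges*, that is, outliers whose mean demand is at least the typical demand at every price. We keep their benchmark, their smoothness and strong concavity conditions, and their adversary, who does not see the current price. We also assume an interior optimal price and a known bound on the regularity constants.

Up to logarithmic factors, the minimax regret under surges is $\sqrt T+\varepsilon^{1/5}T^{3/5}$. The upper bound needs no knowledge of $\varepsilon$ or of whether inventory binds, and the lower bound holds with sufficient inventory. If surge curves are nonincreasing in price and $\varepsilon$ is known, the minimax regret falls to $\sqrt T+\varepsilon^{2/5}T^{3/5}$, but no single policy attains this rate for all $\varepsilon$. If inventory is known to bind, regret $O(\sqrt T)$ is attainable under any number of surges.

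**Keywords:** dynamic pricing • minimax regret • demand surges • ε-contamination model • adaptivity

## 1. Introduction

A retailer who learns demand from sales must allow for periods that do not follow the usual demand curve. Many such periods bring more demand than usual, for example during a holiday or a competitor's stockout. A retailer who already knows the right price loses nothing from these events. A retailer who is still learning can be misled by them, because extra demand makes poor prices look good. How much can favorable outliers cost, and how should a policy respond to them?

We study these questions in the model of Chen and Wang (2022). There are $T$ periods, a fixed initial inventory, and an unknown typical demand curve $f_0$. In at most $\varepsilon T$ periods, an adversary replaces $f_0$ by an outlier curve $g_t$. Regret is measured against the optimal fluid revenue under $f_0$. Chen and Wang proved an upper bound of $\widetilde O(\sqrt T+\varepsilon T)$ and matched it by taking $g_t\equiv0$. That argument removes revenue that no policy could have collected. It says nothing about *surges*, for which $g_t\ge f_0$.

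We first consider arbitrary surges. One policy, which knows neither $\varepsilon$ nor whether inventory binds, has regret $\widetilde O(\sqrt T+\varepsilon^{1/5}T^{3/5})$. For unrestricted outliers, the same policy pays in addition only the total amount by which demand falls below $f_0$. Thus the linear term in the earlier bound is due entirely to missing demand.

We then suppose that surge curves are *downward-sloping*, as they are when each outlier buys if the price is below a private valuation. The rate improves to $\sqrt T+\varepsilon^{2/5}T^{3/5}$, so $T^{3/4}$ surges can be absorbed at the uncontaminated rate. The reason is an asymmetry. Such outliers can easily make a low price look as good as the optimal one, but it takes many more of them to do so for a high price. Our policy exploits this by adding a small bonus for high prices. We also show that, when inventory is known to bind, a simple feedback rule removes the dependence on $\varepsilon$ altogether.

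Finally, we prove that both fractional rates are optimal. In the hard instances, surges fill in the revenue curve beside its peak, leaving a plateau with one narrow bump. The same construction rules out two kinds of adaptivity. Under downward-sloping surges, no policy is optimal for all $\varepsilon$. Under arbitrary surges, no policy combines the $O(\sqrt T)$ guarantee for binding inventory with the optimal guarantee for sufficient inventory, uniformly over instances.

**Table 1.** Worst-case regret under Assumptions 1–3 of Section 3, up to logarithmic factors

| Outliers | Upper bound | Tight? | Needs $\varepsilon$? |
|---|---|---|---|
| Unrestricted (the rate of Chen and Wang 2022) | $\sqrt T+\varepsilon T$ | Yes | No |
| Surges | $\sqrt T+\varepsilon^{1/5}T^{3/5}$ (Theorem 1) | Yes (Theorem 4) | No |
| Downward-sloping surges | $\sqrt T+\varepsilon^{2/5}T^{3/5}$ (Theorem 2) | Yes (Theorem 4) | Yes (Theorem 5) |
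| Surges, inventory known to bind | $\sqrt T$ (Theorem 3) | Not claimed | No |

Section 2 reviews related work, and Section 3 gives the model. Sections 4–6 present the policies. Section 7 proves the lower bounds, and Section 8 concludes. The proofs of four technical lemmas follow the references.

## 2. Related Work

### 2.1. Dynamic Pricing Literature

Gallego and van Ryzin (1994) introduced the fluid benchmark. Besbes and Zeevi (2009) studied learning with limited inventory, and Wang et al. (2014) obtained regret $\widetilde O(\sqrt T)$. The closest work is Chen and Wang (2022). To our knowledge, theirs is the best published bound for this model, even when all outliers are surges. More recent work on corrupted pricing, such as Kalupahana et al. (2026), concerns a fixed valuation and has bounds linear in the number of corruptions.

Hiding a bump in a flat revenue curve goes back to Kleinberg and Leighton (2003). The exponent $3/5$ is familiar from twice differentiable, nonconcave revenue (Wang et al. 2021). In our problem the typical revenue remains strongly concave, and the plateau must be built from a limited number of surges. The attainable width of the plateau determines the exponents of $\varepsilon$.

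### 2.2. Literature on Corruptions and Helpful Adversaries

Lykouris et al. (2018) and Zimmert and Seldin (2021) studied corrupted bandits with finitely many arms. Feng et al. (2020) considered arms that inflate their own rewards. They measure regret on the true rewards and obtain bounds linear in the manipulation budget, whereas in pricing the extra sales count as revenue. Esfandiari et al. (2018) studied traffic spikes in online allocation, without demand learning.

Apparently helpful changes to data are known to hurt in community detection (Moitra et al. 2016) and for standard classification algorithms (Larsen et al. 2026). Our lower bounds show the same phenomenon in pricing. Our nonadaptivity argument follows the pattern of Locatelli and Carpentier (2018) for unknown smoothness.

### 2.3. Literature on Online Learning Tools

We use the primal-dual approach to knapsack constraints (Immorlica et al. 2022), the fixed-point construction for regret against action modifications (Blum and Mansour 2007, Gordon et al. 2008), and log-barrier regularization with coordinatewise rates (Wei and Luo 2018, Ito 2021). The proof of Theorem 1 is a self-bounding argument in the spirit of Zimmert and Seldin (2021) and Chen and Wang (2022). To these tools we add a grid that becomes coarser under contamination, prices that move with the inventory multiplier, and the bonus for high prices.

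## 3. Model Primitives

Prices lie in $[\underline p,1]$, where $0\le\underline p<1$. The initial inventory is $x_0T$, where $x_0\in(0,1]$. In period $t$, the adversary uses the history to choose $\iota_t\in\{0,1\}$ and a curve $f_t$. If $\iota_t=0$, then $f_t=f_0$. Otherwise $f_t=g_t$ is any measurable function into $[0,1]$. We require $\sum_t\iota_t\le\varepsilon T$ almost surely.

The retailer then draws a price $p_t$, possibly at random. Potential demand $d_t\in[0,1]$ has conditional mean $f_t(p_t)$. The retailer sells, and observes, the smaller of $d_t$ and the remaining stock.

### 3.1. Surges

An outlier is a *surge* if $g_t(p)\ge f_0(p)$ for all $p$. It is *downward-sloping* if $g_t$ is nonincreasing. For general outliers, define the *shortfall*
$$D=\mathbb E\sum_{t=1}^T\sup_p\,(f_0(p)-f_t(p))_+\le\varepsilon T .$$
If all outliers are surges, then $D=0$.

### 3.2. Assumptions and Regret

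Fix $K\ge4$. Policies know $T$, $x_0$, $\underline p$ and $K$.

**Assumption 1 (Monotone Lipschitz Demand).** *The curve $f_0$ is a decreasing bijection from $[\underline p,1]$ to $[0,1]$, and $|p-p'|/K\le|f_0(p)-f_0(p')|\le K|p-p'|$.*

**Assumption 2 (Curved Revenue).** *The function $r(d)=df_0^{-1}(d)$ is twice continuously differentiable on $(0,1)$, and $1/K\le-r''\le K$.*

Let $p^o$ maximize $pf_0(p)$, and let $p^c=f_0^{-1}(x_0)$ be the clearance price. Inventory *binds* if $p^c\ge p^o$. Put $p^*=\max\{p^o,p^c\}$, $d^*=f_0(p^*)$ and $r^*=p^*d^*$.

**Assumption 3 (Interior Optimum).** *We have $1/K\le d^*\le1-1/K$.*

Assumptions 1 and 2 are the regularity conditions of Chen and Wang (2022), written with one constant. Assumption 3 is additional. We do not need their conditions that $\varepsilon$ be polynomially small and that $p^c\ne p^o$. As in their work, the regret of a policy is
$$\mathfrak R=Tr^*-\mathbb E[\text{total revenue}].\tag{1}$$
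Under surges, posting $p^*$ throughout has regret at most $\sqrt T$. Any larger regret is therefore a cost of learning.

We take $T\ge3$. The letter $A$ denotes a positive constant that depends only on $K$ and may change between occurrences. We write $\mathbb E_t$ for expectation given the history and $f_t$.

## 4. Dynamic Pricing with Arbitrary Surges

The policy has two layers. A multiplier $\lambda_t$ assigns a cost to inventory, and a bandit subroutine selects a base price from a grid.

### 4.1. A Bandit Subroutine

Consider arms $0,\dots,N-1$, where $2\le N\le T$. A *rule* $\phi=(k,\mathcal B)$ recommends playing its target $k$ in place of any arm in its source set $\mathcal B$. Each target $k$ has one rule whose source set consists of all other arms. It also has one rule for each band
$$\mathcal B_{k,j}=\{i:2^j\le i-k<2^{j+1}\},\qquad 0\le j\le\lfloor\log_2N\rfloor .$$
The bands are needed only in Section 5. We write $\phi\to k$ when $\phi$ has target $k$.

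**Algorithm 1** (Log-Barrier Learning over Rules)

Initialize $H_\phi=V_\phi=0$ for every rule. In each round $t$:

1. Set $\gamma_\phi=2\sqrt{1+V_\phi}$. Let $q_t$ maximize $\sum_\phi(q_\phi H_\phi+\gamma_\phi\ln q_\phi)$ over probability vectors.
2. Let $w_t$ be the stationary distribution of the Markov chain on arms that applies a rule drawn from $q_t$. This chain is irreducible, so $w_t>0$.
3. Draw $i_t\sim w_t$ and receive a reward $Y_t\in[0,1]$.
4. For each $\phi=(k,\mathcal B)$, compute
$$\widehat\Delta_{t\phi}=Y_t\Big(\frac{w_t(\mathcal B)}{w_{tk}}\mathbf 1\{i_t=k\}-\mathbf 1\{i_t\in\mathcal B\}\Big),\qquad z_{t\phi}=q_{t\phi}\widehat\Delta_{t\phi}.$$
Add $\widehat\Delta_{t\phi}$ to $H_\phi$ and $z_{t\phi}^2$ to $V_\phi$.

Put $v_{tk}=\sum_{\phi\to k}z_{t\phi}^2$ and $S=\sum_k(\sum_tv_{tk})^{1/2}$, summing over the rounds played so far. The statistic $S$ is observable, and it is small when play concentrates on few arms.

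**Lemma 1.** *Let $y_{ti}=\mathbb E_t[Y_t\mid i_t=i]$.*

*(a) For $\phi=(k,\mathcal B)$, we have $\mathbb E_t\widehat\Delta_{t\phi}=\mathbb E_t[\mathbf 1\{i_t\in\mathcal B\}(y_{tk}-y_{ti_t})]$.*

*(b) We have $\sum_kv_{tk}\le2$ and $\mathbb E_tv_{tk}\le2w_{tk}$.*

*(c) On every sample path of at most $T$ rounds, $H_\phi\le A(N+S)\ln^2T$ for every rule.*

### 4.2. The Pricing Policy

Let $c=1/(4K^2)$. A base price $s\in[0,1]$ and a multiplier $\lambda\in[0,1]$ determine the price
$$P(s,\lambda)=\min\{1,\max\{s+c\lambda,\lambda,\underline p\}\}.\tag{2}$$
Because $P\ge\lambda$, extra demand never reduces the profit net of inventory cost.

**Algorithm 2** (Primal-Dual Pricing)

The parameters are a spacing $h$, a bonus $\beta\in[0,1]$, and whether coarsening is enabled. Set $\lambda_1=0$ and start Algorithm 1 with $N=\lfloor1/h\rfloor+1$ arms. While stock remains:

1. Obtain $i_t$, set $s_t=i_th$, and post $p_t=P(s_t,\lambda_t)$.
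2. Return the reward $Y_t=\frac12[(p_t-\lambda_t)d_t+\beta s_t]$.
3. Let $\lambda_{t+1}$ be the projection of $\lambda_t+(d_t-x_0)/\sqrt T$ onto $[0,1]$.
4. If coarsening is enabled and $S\ge Th^2$, double $h$ and restart Algorithm 1 on the new grid.

For the analysis, we continue the algorithm to period $T$ with uncensored demands, making all customers after a stockout typical. This increases neither the number of outliers nor $D$. Define
$$L_t(s)=(P(s,\lambda_t)-\lambda_t)f_t(P(s,\lambda_t))+\lambda_tx_0 ,$$
and let $L^0(s,\lambda)$ be the same expression with $f_0$ and $\lambda$. The next lemma accounts for the inventory constraint.

**Lemma 2.** *Algorithm 2 satisfies $\mathfrak R\le\sqrt T+\mathbb E\sum_t(r^*-L_t(s_t))$.*

Put $\lambda^*=r'(d^*)$, $s^*=p^*-c\lambda^*$ and $\bar r(\lambda)=r^*+\lambda(x_0-d^*)\ge r^*$. Because of the term $c\lambda$ in (2), the base price $s^*$ gains whenever the multiplier is wrong. This gain will pay for all fluctuations of $\lambda_t$.

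**Lemma 3.** *Let $a_1=1/(8K^7)$ and $A_1=5K^3$. Then $s^*\in[0,1]$, and for $s,\lambda\in[0,1]$:*

*(a) $L^0(s,\lambda)\ge\bar r(\lambda)+a_1(\lambda-\lambda^*)^2-A_1(s-s^*)^2$ if $|s-s^*|\le c$;*

*(b) $L^0(s,\lambda)\le\bar r(\lambda)-a_1(s-s^*)^2+A_1(\lambda-\lambda^*)^2$.*

Let $h_t$ be the spacing in period $t$, and let $s_t^\circ$ be the largest grid point not exceeding $s^*$. Write
$$\Delta_t=L_t(s^\circ_t)-L_t(s_t),\qquad u_t=\lambda_t-\lambda^*,\qquad U=\mathbb E\sum_tu_t^2 .$$
Suppose that $h_t\le c$ throughout. Since $0\le P-\lambda\le1$, Lemmas 2 and 3(a) give
$$\mathfrak R\le\sqrt T+D+\mathbb E\sum_t(\Delta_t+A_1h_t^2)-a_1U.\tag{3}$$
Lemma 3 in typical periods, and $\Delta_t\ge-1$ in outlier periods, give
$$\Delta_t\ge a_1(s_t-s^*)^2-A_1(u_t^2+h_t^2)-2\iota_t.\tag{4}$$

**Theorem 1.** *Under Assumptions 1–3, run Algorithm 2 with $\beta=0$, initial spacing $T^{-1/4}$, and coarsening enabled. For every $\varepsilon\in[0,1]$ and arbitrary outliers,*
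$$\mathfrak R\le A\big(\sqrt T+\varepsilon^{1/5}T^{3/5}\big)\ln^{5/2}T+D .$$

**Proof of Theorem 1.** Since $\mathfrak R\le T$, we may assume that $T$ is large in terms of $K$. A restart at spacing $h$ requires
$$Th^2\le S\le\sqrt{2TN}\le2\sqrt{T/h},$$
and hence $h\le(4/T)^{1/5}$. Thus $h_t\le c$ throughout.

Let $\bar h$ be the last spacing used, and put $X=\mathbb E[T\bar h^2]\ln^2T\ge\sqrt T$. One round increases $S$ by at most $\sqrt{2N}$, and $N\le2/h\le2Th^2$. Therefore $N+S\le ATh^2$ throughout the run with spacing $h$.

In each run, apply Lemma 1(a) and (c) to the rule that replaces every other arm by $s^\circ_t$. The values $Th^2$ grow geometrically, so $\mathbb E\sum_t\Delta_t\le AX$. Equations (3) and (4) yield
$$\mathfrak R\le D+A_2X-a_1U,\qquad \mathbb E\sum_t(s_t-s^*)^2\le A(X+U+\varepsilon T),\tag{5}$$
where $A_2$ depends only on $K$.

It remains to bound $X$. Let $Q=\sum_{t=1}^T\sum_kv_{tk}(kh_t-s^*)^2$. By Lemma 1(b), $\mathbb EQ\le2\,\mathbb E\sum_t(s_t-s^*)^2$. For a run with spacing $h$ and any $\xi>0$, the Cauchy–Schwarz argument behind Carlson's inequality gives
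$$S^2\le(2T\xi^2+Q)\sum_k\frac1{\xi^2+(kh-s^*)^2}\le(2T\xi^2+Q)\Big(\frac2{\xi^2}+\frac4{h\xi}\Big).$$
Taking $\xi^2=Q/T$, or $\xi\to0$ if $Q=0$, shows that $S^2\le6T+12\sqrt{TQ}/h$.

If $\bar h>T^{-1/4}$, the run with $h=\bar h/2$ ended with $S\ge Th^2$. In all cases, therefore,
$$T\bar h^2\le A(\sqrt T+T^{2/5}Q^{1/5}).$$
By Jensen's inequality and (5),
$$X\le A\ln^2T\,\big(\sqrt T+\varepsilon^{1/5}T^{3/5}\big)+A\ln^2T\cdot T^{2/5}(X+U)^{1/5}.$$
Let $\delta=\min\{1/2,a_1/(2A_2)\}$. Young's inequality bounds the last term by $\delta(X+U)+A\sqrt T\ln^{5/2}T$. Hence
$$X\le2\delta U+A(\sqrt T+\varepsilon^{1/5}T^{3/5})\ln^{5/2}T.$$
Substitution into (5) eliminates $U$ and proves the theorem. □

**Remark 1.** Since $\varepsilon^{1/5}T^{3/5}=(\varepsilon T)^{1/5}(\sqrt T)^{4/5}$ and $D\le\varepsilon T$, this bound is never worse than $\widetilde O(\sqrt T+\varepsilon T)$. A term of order $D$ is necessary, by Chen and Wang's example of outliers who never buy.

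## 5. Dynamic Pricing with Downward-Sloping Surges

If $f_t$ is nonincreasing, raising the price by a small amount can raise profit by at most that amount. Indeed, $P(\cdot,\lambda)$ is nondecreasing, 1-Lipschitz and at least $\lambda$, so
$$L_t(s)-L_t(s')\le s-s'\qquad\text{for }s\ge s'.\tag{6}$$
No such bound holds for lowering the price. We therefore use the bonus $\beta$ to discourage low prices, and use (6) to limit the time spent at high prices.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, all outliers are downward-sloping, and $\varepsilon$ is known. Let $R=\max\{\sqrt T,\varepsilon^{2/5}T^{3/5}\}$. Algorithm 2 with $h=\sqrt{R/T}$, $\beta=1/(Rh)$ and no coarsening satisfies*
$$\mathfrak R\le A\big(\sqrt T+\varepsilon^{2/5}T^{3/5}\big)\ln^5T+D .$$

**Proof of Theorem 2.** Again we may assume that $T$ is large, so $h\le T^{-1/5}\le c$. The parameters satisfy
$$\beta\le h,\qquad Th^2=R,\qquad\beta\varepsilon T\le R,\qquad N\le2R .$$
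The point $s^\circ_t=kh$ is now fixed. Let $e_t=s_t-kh$ and $W_\pm=\mathbb E\sum_t(\pm e_t)_+$. Let $n_i$ be the expected number of plays of arm $i$.

Lemma 1 and Jensen's inequality show that every rule $(k,\mathcal B)$ satisfies
$$\mathbb E\sum_t\mathbf 1\{i_t\in\mathcal B\}(\Delta_t-\beta e_t)\le\Gamma:=A_3\Big(N+\sum_i\sqrt{n_i}\Big)\ln^2T\tag{7}$$
for a fixed constant $A_3$. Taking $\mathcal B$ to be all other arms and using (3), we obtain
$$\mathfrak R\le D+AR+(2\Gamma-\beta W_+-\beta W_-)+(2\beta W_+-\Gamma-a_1U).\tag{8}$$
We bound the two parenthesized terms in turn.

*The first term.* For $i\ne k$, the arithmetic-geometric mean inequality gives
$$2A_3\sqrt{n_i}\ln^2T\le\beta h|i-k|n_i+\frac{A_3^2\ln^4T}{\beta h|i-k|}.$$
We have $\sum_ih|i-k|n_i=W_++W_-$, $1/(\beta h)=R$ and $\sqrt{n_k}\le R$. Summing over $i$ bounds the first term by $AR\ln^5T$.

*The second term.* Consider a nonempty band $\mathcal B_{k,j}$ and put $\xi=2^jh\le1$. Let $M_j$ be the expected number of periods in which this band is played. Let $C_j$ be the expected number of outliers among those periods.

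In such a period $\xi\le e_t<2\xi$, and $s_t-s^*\ge\xi/2$ if $j\ge1$. If the period is typical, (4) gives
$$\Delta_t-\beta e_t\ge\frac{a_1\xi^2}4-A_1h^2-2h\xi-A_1u_t^2\ge\frac{a_1\xi^2}8-A_1u_t^2$$
for all $j\ge j_0$, where $j_0$ depends only on $K$. If the period is an outlier, (6) gives
$$\Delta_t-\beta e_t\ge-4\xi\ge\frac{a_1\xi^2}8-5\xi.$$
By (7), $a_1\xi^2M_j/8\le\Gamma+A_1U+5\xi C_j$. Since also $M_j\le T$,
$$\xi M_j\le AC_j+\min\{T\xi,\ A(\Gamma+U)/\xi\}\qquad(j\ge j_0).$$

The minima sum over dyadic $\xi$ to at most $A\sqrt{T(\Gamma+U)}$. Moreover, $\sum_jC_j\le\varepsilon T$, and the bands with $j<j_0$ contribute at most $AhT$ to $W_+$. Therefore
$$2\beta W_+\le A\beta\big(\varepsilon T+hT+\sqrt{T(\Gamma+U)}\big)\le AR+a_1(\Gamma+U),$$
where the last step uses $\beta^2T\le R$. The second term in (8) is thus at most $AR$. □

## 6. Dynamic Pricing with Binding Inventory

If the retailer knows that $p^c\ge p^o$, there is no revenue peak to find. It suffices to raise the price when sales run ahead of schedule.

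**Algorithm 3** (Sales-Lead Pricing)

While stock remains, compute the lead $\ell_t=\sum_{t'<t}(d_{t'}-x_0)$. Post $p(\ell_t)$, where $p(\ell)=\min\{1,\underline p+\ell_+/\sqrt T\}$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold, $p^c\ge p^o$, and all outliers are surges. For every $\varepsilon\in[0,1]$, Algorithm 3 satisfies $\mathfrak R\le2K^2\sqrt T+2$.*

**Proof of Theorem 3.** Define the chord slope $\mu(p)=\int_0^1r'(x_0+v(f_0(p)-x_0))\,dv$. It is $K^2$-Lipschitz and satisfies
$$(p-\mu(p))f_0(p)+\mu(p)x_0=p^cx_0=r^*.$$
This identity gives $\mu(1)=p^c$. It also gives $p-\mu(p)=x_0(p^c-p)/(f_0(p)-x_0)>0$ for $p\ne p^c$, so $\mu(p)\le p$ everywhere. Now write
$$p_td_t=\big[(p_t-\mu(p_t))d_t+\mu(p_t)x_0\big]+\mu(p_t)(\ell_{t+1}-\ell_t).$$
Because $f_t\ge f_0$, the bracket has conditional mean at least $p^cx_0$.

Let $\tau$ be the stockout period, or $T$ if there is none. Whenever $\ell_t\le0$, the price is $\underline p$ and $d_t=1$. Hence $\ell_t\ge-1$ always, and $\tau x_0+\ell_{\tau+1}\ge x_0T-1$.

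The function $\bar\mu(\ell)=\mu(p(\ell))$ is $K^2/\sqrt T$-Lipschitz, lies within $K^2$ of $p^c$, and equals $p^c$ for $\ell\ge\sqrt T$. Consequently,
$$\sum_{t\le\tau}\bar\mu(\ell_t)(\ell_{t+1}-\ell_t)\ge\int_0^{\ell_{\tau+1}}\bar\mu(\ell)\,d\ell-K^2\sqrt T\ge p^c\ell_{\tau+1}-2K^2\sqrt T .$$
Revenue is at least $\sum_{t\le\tau}p_td_t-1$. By optional stopping, its expectation is at least
$$p^c\,\mathbb E[\tau x_0+\ell_{\tau+1}]-2K^2\sqrt T-1\ge Tr^*-2K^2\sqrt T-2.\qquad\square$$

## 7. Lower Bounds and the Limits of Adaptivity

Throughout this section, $\underline p=0$ and demands are Bernoulli.

### 7.1. Key Ideas

We use surges to flatten revenue over a price window of width about $\omega$. This requires extra demand of size $O(\omega^2)$ and slope $O(\omega)$. Arbitrary surges can supply it with frequency of order $\omega^2$. Downward-sloping surges can supply it with frequency of order $\omega$.

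A peak that rises by $b$ above the plateau has width about $\sqrt b$. There are about $\omega/\sqrt b$ possible locations, and testing each takes about $b^{-2}$ periods. This search is impossible when $\omega b^{-5/2}$ is much larger than $T$, which leads to regret $\omega^{2/5}T^{3/5}$.

### 7.2. The Hard Instances

Write $\zeta=p-1/2$ and $\rho_0(p)=p(1-p)=1/4-\zeta^2$. Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and 0 outside $(-2,2)$. For a small constant $\eta$ and parameters $0<\omega\le1/8$, $|\theta|\le\eta\omega$ and $0\le b\le\eta^2\omega^2$, define
$$\rho_{\theta,b}(p)=\rho_0(p)+\chi(\zeta/\omega)(2\theta\zeta-\theta^2+b).$$
Ratios with denominator $p$ are extended to $p=0$ by continuity.

Now choose a sign $\sigma\in\{-1,1\}$ and suppose that
$$0<\sqrt b\le\eta\omega/16.\tag{9}$$
Let $n=\lfloor\eta\omega/(4\sqrt b)\rfloor\ge4$. For $1\le i\le n$, put
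$$\theta_i=4\sigma i\sqrt b,\qquad\rho_i=\rho_{\theta_i,b},\qquad I_i=\{p:|\zeta-\theta_i|<\sqrt{2b}\}.$$
The intervals $I_i$ are disjoint. The typical demand curves are $f^{(i)}=\rho_i/p$ for $0\le i\le n$. The revenue curves that the retailer will observe are
$$\bar\rho_0=\begin{cases}\rho_0,&\sigma\zeta\le\sqrt b,\\ \min\{\rho_0+\omega^2p^2,\ 1/4-b\},&\sigma\zeta>\sqrt b,\end{cases}\qquad\bar\rho_i=\max\{\bar\rho_0,\rho_i\}.$$

**Lemma 4.** *The following hold for every sufficiently small absolute constant $\eta$.*

*(a) The curve $\rho_{\theta,b}/p$ satisfies Assumptions 1 and 2 with $K=4$. Moreover, $\rho_{\theta,b}=1/4+b-(\zeta-\theta)^2$ for $|\zeta|\le\omega$, and $\rho_{\theta,b}\le1/4-\omega^2/2$ elsewhere.*

*(b) We have $\bar\rho_0\le1/4$ everywhere. For $i\ge1$, we have $\bar\rho_i=\bar\rho_0$ outside $I_i$, and $\bar\rho_0=1/4-b\le\bar\rho_i\le1/4+b$ on $I_i$.*

*(c) For $0\le i\le n$, the curve $g^{(i)}=f^{(i)}+(\bar\rho_i-\rho_i)/(\alpha p)$ is a surge for $f^{(i)}$ if $\alpha\ge4\omega^2$. It is a downward-sloping surge if $\alpha\ge36\omega$. When $i=0$ and $\sigma=-1$, it is a downward-sloping surge already for $\alpha\ge\omega^2$.*

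We use either $x_0\ge3/5$, or $x_0=1/2$ with $\sigma=1$. The revenue-maximizing demand rate is $(1/4+b)/(1/2+\theta_i)$ for $i\ge1$, and $1/2$ for $i=0$. It lies in $[0.45,0.55]$ and is at most $x_0$. Thus Assumption 3 holds, with $r^*=1/4+b$ for $i\ge1$ and $r^*=1/4$ for $i=0$.

In *environment $i$*, the typical curve is $f^{(i)}$, and each period independently has curve $g^{(i)}$ with probability $\alpha$. The mean demand is then $\bar\rho_i/p$, whatever the value of $\alpha$. Let $\mathfrak R_i$ be the regret of a given policy in this environment.

Random arrivals are only a device. If $\alpha=\varepsilon/2$ and $\varepsilon\ge T^{-1/2}$, more than $\varepsilon T$ outliers occur with probability at most $e^{-\varepsilon T/6}\le1/T$ for large $T$. Therefore, if the regret is at most $R\ge0$ for every fixed set of at most $\varepsilon T$ outlier periods, then
$$\mathfrak R_i\le R+1.\tag{10}$$

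**Lemma 5.** *Let $\kappa=2^{-14}\eta$. If $\min\{T,\mathfrak R_0/b\}\le\kappa\omega b^{-5/2}$, then $\mathfrak R_i\ge bT/2$ for some $i\ge1$.*

**Proof of Lemma 5.** Regard the policy as a function of the uncensored demands, and let it keep posting prices after a stockout. Crediting it with $p_td_t$ in every period can only raise its revenue. Let $T_i$ count its prices in $I_i$. By Lemma 4(b),
$$\mathfrak R_0\ge b\sum_{i=1}^n\mathbb E_0T_i,\qquad\mathfrak R_i\ge b\,\mathbb E_i[T-T_i],$$
where the subscript on $\mathbb E$ now indicates the environment.

Choose $i$ to minimize $\mathbb E_0T_i$. Since $n\ge\max\{4,\eta\omega/(8\sqrt b)\}$, we have $\mathbb E_0T_i\le\min\{T/4,2^{-11}b^{-2}\}$.

Environments $0$ and $i$ agree outside $I_i$. On $I_i$, their purchase probabilities lie in $[1/4,3/4]$ and differ by at most $6b$. By the chain rule, the Kullback–Leibler divergence between the two histories is at most $192b^2\mathbb E_0T_i<1/8$. Pinsker's inequality bounds their total variation distance by $1/4$. Hence $\mathbb E_iT_i\le T/2$. □

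### 7.3. Optimality of the Rates

**Theorem 4.** *There is an absolute constant $a>0$ with the following property. Let $T$ be sufficiently large, $x_0\ge3/5$ and $\varepsilon\in[0,1]$. For every policy, even one that knows $\varepsilon$, there are instances satisfying Assumptions 1–3, with outlier periods fixed in advance, on which:*

*(a) all outliers are surges and $\mathfrak R\ge a(\sqrt T+\varepsilon^{1/5}T^{3/5})$;*

*(b) all outliers are downward-sloping surges and $\mathfrak R\ge a(\sqrt T+\varepsilon^{2/5}T^{3/5})$.*

**Proof of Theorem 4.** The term $\sqrt T$ follows from a standard two-point argument without outliers. Take $\omega=T^{-1/4}$, $b=0$ and $\theta=\pm\eta\omega$. The two demand curves differ by $O(\eta\omega^2)$, and only where both lie in $[1/8,7/8]$. Their histories have divergence $O(\eta^2)$, so their total variation distance is at most $1/2$ for small $\eta$. By Lemma 4(a), a price with $\theta\zeta\le0$ loses at least $\theta^2$. The two regrets therefore sum to at least $\eta^2\sqrt T/2$.

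For the other term, take $\sigma=-1$ and $\alpha=\varepsilon/2$. Let $\omega=\sqrt\varepsilon/8$ in part (a) and $\omega=\varepsilon/72$ in part (b). Lemma 4(c) shows that the outliers have the required form.

Set $b=(\kappa\omega/T)^{2/5}$. Condition (9) holds if $\omega\ge A_4T^{-1/4}$, for an absolute constant $A_4\ge1$. In that case $\varepsilon\ge T^{-1/2}$, and Lemma 5 and (10) give an instance with regret at least
$$bT/2-1=\Omega(\omega^{2/5}T^{3/5}).$$
Otherwise $\omega^{2/5}T^{3/5}=O(\sqrt T)$, and the first bound suffices. □

### 7.4. The Cost of Adaptation

Environment $0$ can belong to an easier class than the other environments. A policy with small regret on that class cannot afford to search the plateau.

**Theorem 5.** *There are absolute constants $a,A_5>0$ such that the following hold for sufficiently large $T$, every policy, and all $R_0\ge\sqrt T$ and $R_1\ge1$. Regret guarantees refer to all instances of the stated kind that satisfy Assumptions 1–3.*

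*(a) Let $x_0\ge3/5$ and $A_5T^{-1/4}\le\varepsilon\le1$. Under downward-sloping surges, suppose that the regret is at most $R_0$ at outlier proportion $\varepsilon^2$ and at most $R_1$ at proportion $\varepsilon$. Then $R_0^2R_1^3\ge a\varepsilon^2T^3$.*

*(b) Let $x_0=1/2$ and $A_5T^{-1/2}\le\varepsilon\le1$. Under surges with proportion $\varepsilon$, suppose that the regret is at most $R_0$ when $p^c\ge p^o$ and at most $R_1$ when $p^c<p^o$. Then $R_0^2R_1^3\ge a\varepsilon T^3$.*

**Proof of Theorem 5.** For part (a), take $\sigma=-1$ and $\omega=\varepsilon/72$. Use $\alpha=\varepsilon^2/2$ in environment $0$ and $\alpha=\varepsilon/2$ in the others.

For part (b), take $\sigma=1$, $\omega=\sqrt\varepsilon/8$ and $\alpha=\varepsilon/2$. Environment $0$ then has $p^c=p^o$. The others have $p^c<p^o$, because $(1/4+b)/(1/2+\theta_i)<1/2$.

In both parts, set $b=(\kappa\omega/(2R_0))^{2/3}$. Since $R_0\ge\sqrt T$, condition (9) holds when $A_5$ is large enough. Lemma 4(c) and (10) give $\mathfrak R_0\le2R_0=\kappa\omega b^{-3/2}$ and $\mathfrak R_i\le2R_1$ for $i\ge1$. Lemma 5 now yields $R_1\ge bT/4$, that is,
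$$R_0^2R_1^3\ge\kappa^2\omega^2T^3/256.\qquad\square$$

**Remark 2.** Take $\varepsilon=T^{-1/8}$ in part (a). By Theorems 2 and 4, the optimal regrets at proportions $T^{-1/4}$ and $T^{-1/8}$ are $\widetilde\Theta(T^{1/2})$ and $\widetilde\Theta(T^{11/20})$. A policy that attains the first has worst-case regret $\widetilde\Omega(T^{7/12})$ at the second proportion. No policy is optimal at both, even up to logarithms.

Similarly, take $\varepsilon=1$ in part (b). A policy that keeps the guarantee of Theorem 3 has worst-case regret $\Omega(T^{2/3})$ with sufficient inventory, although $\widetilde O(T^{3/5})$ is attainable. Part (b) concerns guarantees that are uniform over instances. Its binding instance has $p^c=p^o$, so it does not address bounds whose constants depend on $|p^c-p^o|$.

## 8. Conclusion

Under Assumptions 1–3, the term $\varepsilon T$ in robust dynamic pricing is a cost of missing demand. When outliers only add demand, it can be replaced by $\varepsilon^{1/5}T^{3/5}$. When they are also downward-sloping and $\varepsilon$ is known, it can be replaced by $\varepsilon^{2/5}T^{3/5}$. Neither rate can be improved beyond logarithmic factors.

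Two questions remain open. Theorem 5 gives necessary trade-offs, but we have not determined all attainable pairs $(R_0,R_1)$. We also have no lower bound matching Theorem 3, so a retailer who knows that inventory binds may be able to do better than $\sqrt T$.

## Proofs of Statements

### EC.1. Proof of Lemma 1

Both sides of part (a) equal $\sum_{i\in\mathcal B}w_{ti}(y_{tk}-y_{ti})$.

Stationarity equates the flow into each arm with the flow out of it:
$$\sum_{\phi\to k}q_{t\phi}w_t(\mathcal B_\phi)=w_{tk}\sum_{\phi:\,k\in\mathcal B_\phi}q_{t\phi}\le w_{tk},$$
where $\mathcal B_\phi$ is the source set of $\phi$. The equality at $k=i_t$ gives $\sum_\phi z_{t\phi}=0$. The inequality gives
$$|z_{t\phi}|\le1,\qquad\sum_\phi|z_{t\phi}|\le2,\qquad\mathbb E_t\sum_{\phi\to k}|z_{t\phi}|\le2w_{tk}.$$
Part (b) follows because $z_{t\phi}^2\le|z_{t\phi}|$.

For part (c), let $\Psi(H,\gamma)$ be the maximum value in step 1. It is initially nonpositive, and it is nonincreasing in each $\gamma_\phi$. At the maximizer $q_t$, the quantity $H_\phi+\gamma_\phi/q_{t\phi}$ does not depend on $\phi$. Write any other positive probability vector as $(x_\phi q_{t\phi})_\phi$. Then
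$$\Psi(H+\widehat\Delta_t,\gamma)-\Psi(H,\gamma)\le\sum_\phi\sup_{x>0}\big[\gamma_\phi(\ln x-x+1)+xz_{t\phi}\big]=-\sum_\phi\gamma_\phi\ln\Big(1-\frac{z_{t\phi}}{\gamma_\phi}\Big).$$
Since $|z_{t\phi}/\gamma_\phi|\le1/2$ and $\sum_\phi z_{t\phi}=0$, this is at most $\sum_\phi z_{t\phi}^2/\gamma_\phi$. Also $\gamma_\phi\ge2(V_\phi+z_{t\phi}^2)^{1/2}$, so each summand is at most the increase in $\sqrt{V_\phi}$. Hence $\Psi\le\sum_\phi\sqrt{V_\phi}$ at all times.

Let $m=\lfloor\log_2N\rfloor+2$ be the number of rules per target. Evaluate the objective at the vector that puts mass $1-1/T$ on $\phi$ and spreads mass $1/T$ uniformly over all rules. Every coordinate of $H$ is at least $-T$, so
$$\Psi\ge(1-1/T)H_\phi-1-\ln(NmT)\sum_{\phi'}\gamma_{\phi'}.$$
Finally, Cauchy–Schwarz gives $\sum_{\phi'}\sqrt{1+V_{\phi'}}\le Nm+\sqrt m\,S$. Combining these bounds with $m=O(\ln T)$ proves part (c). □

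### EC.2. Proof of Lemma 2

For $\lambda\in[0,1]$, the projection in step 3 gives
$$(\lambda_{t+1}-\lambda)^2\le(\lambda_t-\lambda)^2-\frac2{\sqrt T}(\lambda-\lambda_t)(d_t-x_0)+\frac1T .$$
Summing over $t$ and maximizing over $\lambda\in\{0,1\}$ yields
$$\Big(\sum_td_t-x_0T\Big)_+\le\sum_t\lambda_t(d_t-x_0)+\sqrt T.$$
The left side is the potential demand lost to the stockout. Prices are at most 1, so actual revenue is at least $\sum_t[(p_t-\lambda_t)d_t+\lambda_tx_0]-\sqrt T$. Taking expectations proves the lemma. □

### EC.3. Proof of Lemma 3

The rate $d^*$ does not exceed the maximizer of $r$, so $\lambda^*\ge0$. By Assumptions 1 and 3,
$$\lambda^*=p^*+d^*(f_0^{-1})'(d^*)\le p^*-K^{-2},\qquad\underline p+K^{-2}\le p^*\le1-K^{-2}.\tag{EC.1}$$
In particular, $s^*\in[0,1]$. Put $u=\lambda-\lambda^*$ and $e=s-s^*$. For any price $p$, with $d=f_0(p)$, expansion gives
$$(p-\lambda)d+\lambda x_0-\bar r(\lambda)=\big[r(d)-r^*-\lambda^*(d-d^*)\big]+u(d^*-d).\tag{EC.2}$$
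The bracket lies between $-\frac K2(d-d^*)^2$ and $-\frac1{2K}(d-d^*)^2$.

*Part (a).* Let $p=s+c\lambda=p^*+cu+e$. Then $|p-p^*|\le2c$, so $p\in[\underline p,1]$ by (EC.1). Thus $P=\max\{p,\lambda\}$, and $(P-\lambda)f_0(P)\ge(p-\lambda)f_0(p)$.

Write $d^*-d=\nu(cu+e)$ with $\nu\in[1/K,K]$. Using (EC.2), $K\nu c\le1/4$ and $|ue|\le cu^2/4+e^2/c$, we obtain
$$L^0-\bar r\ge\nu cu^2-\nu|ue|-K\nu^2(c^2u^2+e^2)\ge\frac{u^2}{8K^3}-5K^3e^2.$$

*Part (b).* Apply (EC.2) at $p=P$. Since $u(d^*-d)\le Ku^2+(d-d^*)^2/(4K)$,
$$L^0-\bar r\le Ku^2-\frac{(P-p^*)^2}{4K^3}.$$
If $P=s+c\lambda$, then $|e|\le|P-p^*|+|u|$. Otherwise $P\in\{\underline p,1,\lambda\}$, and (EC.1) gives $|P-p^*|+|u|\ge K^{-2}\ge K^{-2}|e|$. In both cases $(P-p^*)^2\ge e^2/(2K^4)-u^2$. Hence $L^0-\bar r\le2Ku^2-e^2/(8K^7)$. □

### EC.4. Proof of Lemma 4

*Part (a).* The perturbation $\rho_{\theta,b}-\rho_0$ is supported in $[1/4,3/4]$ and is at most $5\eta\omega^2$ in absolute value. For $\eta\le1/80$, therefore,
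$$|\rho_{\theta,b}-\rho_0|\le\min\{\omega^2/16,\ \omega^2p^2\}.\tag{EC.3}$$
This gives the bound for $|\zeta|>\omega$. The formula for $|\zeta|\le\omega$ follows by completing the square.

Let $f=\rho_{\theta,b}/p$. For $j=0,1,2$, the $j$th derivative of $f-(1-p)$ is $O(\eta\omega^{2-j})$. Thus $f'=-1+O(\eta\omega)$, and
$$r''=\frac2{f'}-\frac{ff''}{(f')^3}=-2+O(\eta).$$
Also $f(0)=1$ and $f(1)=0$. For small $\eta$, Assumptions 1 and 2 hold with $K=4$, and $f-(1-p)$ is $\omega$-Lipschitz.

*Part (b).* The definition gives $\rho_0\le\bar\rho_0\le1/4$. If $\sigma\zeta\le\sqrt b$, then
$$2\theta_i\zeta-\theta_i^2+b\le(8i-16i^2+1)b<0,$$
so $\rho_i\le\rho_0=\bar\rho_0$. If $\sigma\zeta>\sqrt b$ and $p\notin I_i$, then $\rho_i\le1/4-b$ by part (a), and $\rho_i\le\rho_0+\omega^2p^2$ by (EC.3). Again $\rho_i\le\bar\rho_0$.

On $I_i$, we have $\sigma\zeta>\sqrt b$ and $\rho_0+\omega^2p^2\ge\rho_i>1/4-b$. Hence $\bar\rho_0=1/4-b$ and $\bar\rho_i=\rho_i\le1/4+b$ there.

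*Part (c).* Let $\psi_i=(\bar\rho_i-\rho_i)/p\ge0$, so that $g^{(i)}=f^{(i)}+\psi_i/\alpha$. The function $\psi_0$ is continuous and vanishes for $\sigma\zeta\le\sqrt b$. Elsewhere,
$$\psi_0=\min\{\omega^2p,\ (\zeta^2-b)/p\}.$$
Also $\psi_i=(\psi_0+1-p-f^{(i)})_+$. By (EC.3), $\psi_i\le2\omega^2p$ and $1-f^{(i)}\ge p/2$. Thus $f^{(i)}\le g^{(i)}\le1$ when $\alpha\ge4\omega^2$.

Where the second expression in the minimum is active, $0\le\zeta^2-b\le\omega^2p^2$. This implies $|\zeta|\le2\omega$ and $p\ge1/4$. The derivative there is
$$\frac{2\zeta}p-\frac{\zeta^2-b}{p^2},$$
which is at most $17\omega$ in absolute value. Hence $\psi_0$ is $17\omega$-Lipschitz and every $\psi_i$ is $18\omega$-Lipschitz. Since $(f^{(i)})'\le-1/2$, the curve $g^{(i)}$ is nonincreasing when $\alpha\ge36\omega$.

Finally, if $\sigma=-1$, the displayed derivative is negative, so $\psi_0'\le\omega^2$ almost everywhere. For $\alpha\ge\omega^2$, the curve $g^{(0)}=1-p+\psi_0/\alpha$ is therefore nonincreasing and lies between $1-p$ and $1$. □
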